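\documentclass[aps,pre]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The limits of spectral redemption: all eigenvectors and all local operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Above the Kesten--Stigum threshold, the non-backtracking matrix $B$ of a sparse stochastic block model has an eigenvector correlated with the communities. We prove the converse for any number of groups: at or below the threshold, no eigenvector of $B$ with nonzero eigenvalue is correlated with them. This includes the hard regime, where the communities are statistically identifiable and the statement had only been observed numerically. Above the threshold we bound the correlation of every such eigenvector by a constant given by a recursion on a tree. Away from flat bands, the same bound holds for every matrix whose entries are local functions of the graph. It is reached by locally filtering the non-backtracking vectors, and for two groups it is strictly below the value for belief propagation. Finally, for a broad class of symmetric local operators, we show that every isolated eigenvector is asymptotically a local filter of the non-backtracking vectors.
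\end{abstract}

\maketitle

A spectral method for community detection builds a matrix from the network and reads the communities off its eigenvectors. When the mean degree is bounded, the choice of matrix matters a great deal. Krzakala et al.~\cite{source} proposed the non-backtracking matrix $B$. They argued that, on the stochastic block model, it has an eigenvector correlated with the communities everywhere above the Kesten--Stigum threshold, which is where belief propagation (BP) is predicted to succeed~\cite{decelle}. Bordenave, Lelarge and Massouli\'e~\cite{BLM} proved this. It has since been extended to weighted graphs~\cite{SM} and to the Bethe Hessian~\cite{SKZ,DM1,DM2}, and the radius of the bulk is now known to be sharp for Erd\H{o}s--R\'enyi graphs~\cite{mckenzie}. For two groups, the second eigenvector of $B$ has been described locally and shown to be an optimal starting point for BP~\cite{HHMRS}.

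The recovery results just cited say that particular eigenvectors of particular matrices are good. They leave open whether some other eigenvector, or some other matrix, is better. For two or three symmetric groups, no method of any kind works below the threshold~\cite{MNS,MSS,three}. With more groups there is a hard regime below the threshold in which the communities can be found by exhaustive search~\cite{AS,BMNN}. Ref.~\cite{source} reports, from experiments, that the whole spectrum of $B$ is uninformative there. The existing lower bounds in this regime concern low-degree polynomials~\cite{HS,SW} and semidefinite programs~\cite{BMR}. To our knowledge they do not reach eigenvectors buried in the bulk of a non-normal matrix.

Here we turn the main result of Ref.~\cite{source} into an equivalence, and give its claim of optimality a precise form. We show that the threshold is exact for the entire nonzero spectrum of $B$, and that changing to another local operator does not lower it. Above the threshold we determine the best correlation available to such operators. We also show that their isolated eigenvectors, under mild conditions, are local linear transformations of the vectors constructed in Ref.~\cite{source}.

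Several ingredients come from earlier work. The recursion for the optimal correlation is the electrical-network formula of Evans, Kenyon, Peres and Schulman~\cite{EKPS}; a relative of it appears in the analysis of semidefinite relaxations~\cite{JMR}. The principle that short-range processes on a tree cannot charge spectral null sets is familiar from factors of i.i.d.~\cite{BV}. Our treatment of flat bands adapts Salez's description of spectral atoms of trees~\cite{salez} to a complex symmetric operator, in the spirit of the rank computation of Ref.~\cite{BLS}. Finally, we use the noise operator and its orthogonal expansion as in Ref.~\cite{BKS}.

\section{Eigenvectors and Sparse Block Models}

Each of $n$ vertices receives an independent label $\sigma_v\in\{1,\dots,q\}$, equal to $a$ with probability $\pi_a>0$. Given the labels, each pair $uv$ is an edge of $G$ independently with probability $c_{\sigma_u\sigma_v}/n$, where $c_{ab}=c_{ba}\ge0$. We take the case singled out as hardest in Ref.~\cite{source}, in which all groups have the same mean degree $\sum_b c_{ab}\pi_b=c>1$. We assume that the reversible Markov chain $P_{ab}=c_{ab}\pi_b/c$ is irreducible and aperiodic.

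Let $\phi_1=1,\phi_2,\dots,\phi_q$ be real eigenvectors of $P$, orthonormal with respect to $\pi$. Let $\theta_j$ be their eigenvalues, so that $|\theta_j|<1$ for $j\ge2$, and put $\mu_j=c\theta_j$. When we discuss a single direction $j\ge2$ we drop the index and write $s_v=\phi(\sigma_v)$. This direction is above the threshold if $|\mu|>\sqrt c$. In the symmetric model $\mu=(c_{\rm in}-c_{\rm out})/q$.

For vectors on the vertices we write $\inner{x}{y}=n^{-1}\sum_v\bar x_vy_v$, $\|x\|^2=\inner xx$ and $\|x\|_1=n^{-1}\sum_v|x_v|$. The squared correlation of $f\neq0$ with the communities is
\[
\cor(f)=|\inner fs|^2/\|f\|^2 .
\]

The matrix $B$ acts on directed edges by $(Bg)_{u\to v}=\sum_{x\sim v,\,x\ne u}g_{v\to x}$. Suppose that $Bg=\lambda g$ with $\lambda\ne0$, and let $f_v=\sum_{x\sim v}g_{v\to x}$ be the \emph{vertex sum} of $g$. Then $\lambda g_{u\to v}=f_v-g_{v\to u}$. Summing over $u$ shows that the sums of $g$ over incoming edges form the vector $(D-I)f/\lambda$, where $D$ is the degree matrix. Summing over $v$ then gives
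\begin{equation}\label{eq:H}
H(1/\lambda)f=0,\qquad H(z)=I-zA+z^2(D-I),
\end{equation}
where $A$ is the adjacency matrix. The matrix $H(z)$ is the Bethe Hessian. Since $B$ is nilpotent on trees, $f$ vanishes on tree components. Moreover $|\lambda|\ge1$, because dangling trees contribute only zero eigenvalues, and on the $2$-core all singular values of $B$ are at least $1$~\cite{source}.

Let $N_r(v)$ be the ball of radius $r$ around $v$. Let $T$ be the Galton--Watson tree with Poisson$(c)$ offspring and root $o$, labeled by running the stationary chain $P$ down its edges. We write $L_k$ for its $k$th generation and $T_k=N_k(o)$. Conditioning on $T$ or $T_k$ refers to the unlabeled tree. Thus
\begin{equation}\label{eq:cov}
\E[\phi_i(\sigma_u)\phi_j(\sigma_v)\mid T]=\delta_{ij}\,\theta_j^{\,d(u,v)} .
\end{equation}

We use three standard facts~\cite{hofstad,AL}.
\begin{itemize}
\item For each $r$, the empirical distribution of the labeled balls $N_r(v)$ converges in probability to the law of the labeled $T_r$, and so do the empirical moments of $|N_r(v)|$.
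\item The tree obeys the mass transport principle: for any rule for sending mass between vertices that ignores the root, the expected masses leaving and entering $o$ are equal.
\item The expected sum over the paths of length $k$ from $o$ is $c^k$ times the expectation for a single path with an independent copy of the unlabeled $T$ rooted at each of its vertices.
\end{itemize}

Call a deterministic sequence of labeled graphs \emph{typical} if it has the convergence properties of the first item. Every subsequence of our random graphs has a further subsequence that is almost surely typical. Hence an event has probability tending to zero if it cannot hold along the whole of a typical sequence. We write ``w.h.p.'' for ``with probability tending to one.''

\section{The Non-Backtracking Operator and Its Competitors}

Define random variables on the tree by $y_0=1$ and
\begin{equation}\label{eq:rec}
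\frac{y_{k+1}}{1-y_{k+1}}=\sum_{i\in L_1}\frac{\theta^2y_k^{(i)}}{1-\theta^2y_k^{(i)}},
\end{equation}
where $y^{(i)}_k$ is computed in the subtree of the child $i$. We will see that $y_k$ decreases to a limit $y$, and that $\rho=\E y$ satisfies
\begin{equation}\label{eq:rho}
\rho=0\quad\text{if }|\mu|\le\sqrt c,\qquad \rho\ge1-c/\mu^2\quad\text{if }|\mu|>\sqrt c .
\end{equation}

\begin{theorem}\label{thm:B}
For every $\eps>0$, w.h.p.\ every eigenvector of $B$ with nonzero eigenvalue and nonzero vertex sum $f$ satisfies $\cor(f)\le\rho+\eps$. The same holds for the sums over incoming edges. In particular, if $|\mu|\le\sqrt c$, the largest correlation among all these eigenvectors tends to zero in probability.
\end{theorem}

The eigenvalue may be complex or degenerate, and the eigenvector may be chosen with knowledge of the labels. The theorem applies to each direction separately, whether or not other directions are above the threshold. The eigenvalue zero must be excluded, since any vector supported on the leaves of $G$ is the vertex sum of a null vector of $B$.

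We now replace $B$ by other operators. A \emph{local matrix} of radius $R\ge1$ is a rule $M$ for which $M_{uv}\in\mathbb C$ vanishes when $d(u,v)>R$, and otherwise depends only on the isomorphism class of the unlabeled ball $N_R(u)$ with $u$ and $v$ marked. It need not be symmetric or bounded. Examples are $A$, the Bethe Hessian, the random walk matrix, Laplacians, and their trimmed or regularized versions.

Let $\kappa(M)$ be the expected $(o,o)$ entry of the orthogonal projection onto $\{f\in\ell^2(T):Mf=0\}$. If $\kappa(M-\lambda)>0$, we call $\lambda$ a \emph{flat band} of $M$. As with the zero eigenvalue of $B$, a flat band can give an eigenspace of dimension proportional to $n$, which may contain vectors correlated with $s$ for trivial reasons.

Following Ref.~\cite{source}, for $|\mu_j|>\sqrt c$ we define the \emph{non-backtracking vectors}
\[
g^{(t)}_j=\mu_j^{-t}B^t\chi_j,\qquad \chi_j(u\to v)=\phi_j(\sigma_v).
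\]
A \emph{filter of size $r$} is a linear map $(\mathcal Lg)_v=\sum_ea(v,e)g_e$ with the following properties. For some $k\le r$, the coefficient $a(v,e)$ depends only on the unlabeled ball $N_k(v)$ with the directed edge $e$ marked. It has modulus at most $r$, and it vanishes unless the ball contains $e$ and has at most $r$ vertices.

\begin{theorem}\label{thm:local}
Let $\eps>0$.

(a) There is $\delta>0$, depending only on $\eps$ and the block model, with the following property. Let $M$ be any local matrix, and let $\Lambda\subset\mathbb C$ be a closed set on which $\kappa(M-\lambda)\le\delta$. Then w.h.p.\ every eigenvector $f$ of $M$ with eigenvalue in $\Lambda$ satisfies $\cor(f)\le\rho+\eps$.

(b) If $|\mu|>\sqrt c$, there is a filter $\mathcal L$ such that, for every fixed $t$, w.h.p.\ $\cor(\mathcal Lg^{(t)})\ge\rho-\eps$.
\end{theorem}

For a bounded Hermitian $M$, orthogonality of eigenspaces shows that $\kappa(M-\lambda)>\delta$ for at most $1/\delta$ values of $\lambda$. Part (a) then covers the whole spectrum, apart from arbitrarily small neighborhoods of these values.

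In practice one uses eigenvalues that stand apart from the bulk, and for these we can describe the eigenvector itself. Call a local matrix \emph{tame} if there is a constant $C$ with the following property. For every graph and every $\Delta\ge1$, the columns at those vertices with no degree above $\Delta$ within distance $R$ form a matrix of norm at most $C\Delta$. The matrices $A$ and $H(z)$, and all local matrices of uniformly bounded norm, are tame.

\begin{theorem}\label{thm:iso}
Let $M$ be a tame real symmetric local matrix. Let $J$ be an open interval in which the number of eigenvalues of $M$ is bounded in probability, and let $J'\subset J$ be compact. For every $\eps>0$ there is $r$ such that, for every fixed $t$ and all large $n$, the following holds with probability at least $1-\eps$. For each real eigenvector $f$ with eigenvalue in $J'$ and $\|f\|=1$, there are filters $\mathcal L_j$ of size $r$, and a vector $a$ whose entry $a_v$ depends only on the unlabeled ball $N_r(v)$, such that
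\begin{equation}\label{eq:filter}
\Big\|\,f-a-\sum_{j\ge2:\ |\mu_j|>\sqrt c}\mathcal L_j\,g_j^{(t)}\Big\|_1\le\eps .
\end{equation}
\end{theorem}

If all directions $j\ge2$ are at or below the threshold, the sum is empty. Since $s$ averages to $o(1)$ over the vertices with any given common ball shape, every bounded Lipschitz function of the entries of finitely many such eigenvectors is then uncorrelated with the communities.

In Theorems~\ref{thm:local}(b) and~\ref{thm:iso} it is essential that the size of the filter does not depend on $t$. For two symmetric groups, Lemma~4.3 of Ref.~\cite{HHMRS} states that w.h.p.\ the correlation of $g^{(t)}$ with the second eigenvector of $B$ is $1-o(1)$ as $t\to\infty$. Both statements therefore hold in that case with this eigenvector, suitably normalized, in place of $g^{(t)}$.

The next three sections prove these theorems.

\section{Linear Reconstruction and Community-Correlated Eigenvectors}

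The idea is to split $s$ into two parts. The first can be predicted linearly from distant labels. The second has only short-range correlations, and so it spreads over the spectrum of a local matrix as white noise would.

Given $T$, let $\hat s_k$ be the orthogonal projection of $s_o$ onto the span of $\{s_u:u\in L_k\}$. Its coefficients depend only on the covariances~\eqref{eq:cov}, so we may compute them as if the $s_u$ were Gaussian. Suppose that the estimator $\hat s^{(i)}_k$ in the subtree of $i$ has variance $y^{(i)}_k$. It then equals $\theta y_k^{(i)}s_o$ plus a noise of variance $y^{(i)}_k(1-\theta^2y^{(i)}_k)$, independent across $i$. Adding precisions shows by induction that $\E[\hat s_k^2\mid T]=y_k$, and that
\begin{equation}\label{eq:lin}
\hat s_{k+1}=(1-y_{k+1})\sum_{i\in L_1}\frac{\theta\,\hat s_k^{(i)}}{1-\theta^2y_k^{(i)}} .
\end{equation}
By~\eqref{eq:cov}, $\hat s_k$ is also the projection of $s_o$ onto the closed span of all $s_u$ at depth at least $k$. These spaces decrease with $k$. Hence $y_k\downarrow y$, and $\hat s_k$ converges in $L^2$ to a limit $\hat s$ with $\E\hat s^2=\E\hat ss_o=\rho$.

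Taking limits and expectations in~\eqref{eq:rec} gives
\[
\E\frac y{1-y}=c\theta^2\,\E\frac y{1-\theta^2y}<\infty ,
\]
which forces $y=0$ when $c\theta^2\le1$. When $c\theta^2>1$, consider $W_k=\mu^{-k}\sum_{u\in L_k}s_u$. The Poisson variance formula gives $\E W_k^2=1+(c/\mu^2)\E W_{k-1}^2$, so
\begin{equation}\label{eq:W}
\E[W_k\mid\sigma_o]=s_o,\qquad \E W_k^2\le(1-c/\mu^2)^{-1}.
\end{equation}
Thus $1=(\E W_k\hat s_k)^2\le\E W_k^2\;\E y_k$. This proves~\eqref{eq:rho}.

Let $L^2$ now denote the square-integrable functions of the isomorphism class of the labeled rooted tree. A function $F$ is \emph{local} if it depends only on a labeled ball. It then defines a vector $(F_v)$ on any labeled graph; we set $F=0$ on balls that do not occur in $T$.

Let $f_n$ be vectors with $\|f_n\|=1$ on a typical sequence. By a diagonal argument and the Riesz representation theorem, along a subsequence there is $F_*\in L^2$ with $\E|F_*|^2\le1$ such that
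\[
\inner{f_n}{F}\to\E[\bar F_*F]\quad\text{for every bounded local }F .
\]
We call $F_*$ a \emph{weak limit} of $f_n$.

A local function $F\in L^2$ is \emph{screened} at depth $k\ge1$ if it involves no labels outside $T_k$, and
\[
\E[F\mid T]=0,\qquad \E[F\mid T,\sigma_u]=0\quad\text{for every }u\in L_k .
\]
By the Markov property, the second identity extends to all deeper $u$. Let $\cR\subset L^2$ be the closed span of the screened functions. By~\eqref{eq:cov}, $s_o-\hat s_k$ is screened. Therefore
\begin{equation}\label{eq:perp}
F_*\perp\cR\quad\Longrightarrow\quad|\E\bar F_*s_o|^2=|\E\bar F_*\hat s|^2\le\rho .
\end{equation}

A screened function is \emph{simple} if it is determined by a ball of radius at least $2k$ and vanishes outside finitely many shapes of that ball. Multiplying by indicators of shapes shows that simple functions approximate every screened function.

Any local matrix $M$ can be made bounded without changing its kernel. Multiply row $u$ by
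\begin{equation}\label{eq:w}
w_u=\Big[\,|N_{2R}(u)|\,\big(1+\max_v|M_{uv}|\big)\Big]^{-1}.
\end{equation}
Every row and column of the local matrix $wM$ then has absolute sum at most $1$.

\begin{lemma}\label{lem:iso}
For each simple screened $F$ there is a constant $C_F$ with the following property. Let $H$ be a local matrix whose rows and columns have absolute sum at most $1$. Suppose that $\|Hf_n\|\to0$ and that $F_*$ is a weak limit of $f_n$. Then
\[
|\E\bar F_*F|^2\le C_F\,\kappa(H).
\]
If the $f_n$ vanish on tree components, only infinite trees need be counted in $\kappa(H)$.
\end{lemma}

\begin{proof}
Let $F$ be screened at depth $k$, and put $\Sigma_{uv}=\E[F_u\bar F_v\mid T]$. Suppose that $d(u,v)\ge2k$, and let $x$ be the vertex at distance $k$ from $u$ on the path to $v$. Given $T$ and $\sigma_x$, the variables $F_u$ and $F_v$ are independent, and $F_u$ has mean zero. Hence $\Sigma_{uv}=0$. Since $F$ is simple, each row of the Hermitian matrix $\Sigma$ has boundedly many nonzero entries, all bounded. So $\Sigma$ has operator norm at most a constant $C_F$.

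Put $Q_i=(I-H^*H)^i$. For fixed $i$ we have $\|f_n-Q_if_n\|\le i\|Hf_n\|\to0$, and $Q_iF$ is a bounded local function. Therefore
\[
|\E\bar F_*F|^2=\lim_n|\inner{f_n}{Q_iF}|^2\le\E|(Q_iF)_o|^2\le C_F\,\E\sum_v|(Q_i)_{ov}|^2 .
\]
As $i\to\infty$, the contraction $Q_i$ converges strongly on $\ell^2(T)$ to the projection onto $\ker H$. The right side thus tends to $C_F\kappa(H)$.

If $f_n$ vanishes on tree components, we may first multiply $Q_iF$ by the local indicator that the component is not a tree with at most $m$ vertices. Letting $i\to\infty$ and then $m\to\infty$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Given $\eps'>0$, choose $k$ with $\E y_k\le\rho+\eps'$. Choose a simple screened $F$ within $\eps'$ of $s_o-\hat s_k$ in $L^2$. These choices do not involve $M$.

Consider unit eigenvectors $f_n$ with eigenvalues $\lambda_n\in\Lambda$ on a typical sequence. After passing to a subsequence, they have a weak limit $F_*$, and either $\lambda_n\to\lambda\in\Lambda$ or $|\lambda_n|\to\infty$. In the first case let $H$ be $M-\lambda$, rescaled as in~\eqref{eq:w}. Then $\|Hf_n\|\le|\lambda_n-\lambda|$ and $\kappa(H)\le\delta$. In the second case let $H$ be the diagonal matrix $w$. Then $Hf_n=\lambda_n^{-1}wMf_n\to0$ and $\kappa(H)=0$. In both cases Lemma~\ref{lem:iso} gives
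\[
\lim_n|\inner{f_n}{s}|\le\sqrt{\rho+\eps'}+\eps'+\sqrt{C_F\delta}.
\]
This is less than $\sqrt{\rho+\eps}$ if $\eps'$ and then $\delta$ are small enough.
\end{proof}

\section{Absence of Flat Bands}

To cover the whole nonzero spectrum of $B$ we must exclude flat bands of $H(z)$. This is a special feature of $H(z)$ on the Poisson tree. The adjacency matrix of the same tree has many flat bands~\cite{salez}.

\begin{proposition}\label{prop:flat}
For each $z\in\mathbb C$, almost surely on the event that $T$ is infinite, the equation $H(z)f=0$ has no nonzero solution in $\ell^2(T)$.
\end{proposition}

\begin{proof}
The case $z=0$ is trivial. For $z=1$ the function $f$ is harmonic, and the maximum principle applies. The case $z=-1$ reduces to this by changing signs on alternate generations. Assume now that $z\ne0,\pm1$.

\emph{Branches.} For an edge $uv$, let the branch $T_{u\setminus v}$ be the component of $u$ once the edge is cut. Say that $f\in\ell^2$ \emph{solves} the branch if $H(z)f$ vanishes at each of its vertices. We need two facts.

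(i) If $f$ and $h$ solve $T_{u\setminus v}$, then $f_uh_v=f_vh_u$. Indeed, the flow $f_ah_b-f_bh_a$ on the edges $ab$ has zero divergence at each vertex of the branch. So $|f_uh_v-f_vh_u|$ is at most the total absolute flow between generations $k$ and $k+1$ of the branch. By Cauchy--Schwarz this is at most $\sqrt{\Delta_k}\,\eps_k$, where $\Delta_k$ is the largest degree in generation $k$ and $\sum_k\eps_k<\infty$. Poisson tails and Borel--Cantelli give $\Delta_k=O(k)$ almost surely, so the lower limit of this bound is zero.

(ii) If $f$ solves a finite branch, then $f_u=zf_v$. Indeed, if $u$ has $m$ children, then by induction its equation reads $(1+mz^2)f_u-mz^2f_u=zf_v$.

Call a branch \emph{resonant} if it has a solution with $f_v=0\ne f_u$. Call it \emph{blocked} if one of the branches hanging from its root $u$ is resonant. Both are properties of the rooted branch alone. By (i), every solution of a resonant branch vanishes at $v$, so no branch is both resonant and blocked. By (ii), branches of both kinds are infinite.

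Let $x/c$ be the probability that $T$, viewed as a branch, is resonant. It is then blocked with probability $\beta=1-e^{-x}$. Write the extinction probability of $T$ as $e^{-\gamma}$, so that $1-e^{-\gamma}=\gamma/c$. We have shown that
\begin{equation}\label{eq:gamma}
\gamma\ge x+c\beta .
\end{equation}

\emph{Clusters.} Let $S$ be the set of vertices at which some $\ell^2$ solution on $T$ is nonzero. Let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$, and call the components of $S$ \emph{clusters}. By Baire's theorem, a single solution $f$ is nonzero on all of $S$.

By (i), on a cluster $\Gamma$ all solutions are multiples of one unit vector $e_\Gamma$. Let each vertex of $\Gamma$ divide a unit mass among the finitely many vertices at which $|e_\Gamma|$ is largest. The mass transport principle then shows that all clusters are finite. Their density is $\nu=\E[\mathbf 1_{o\in S}/|\Gamma(o)|]$, and we must prove that $\nu=0$.

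\emph{A lower bound on $\nu$.} For $v\in\partial S$ adjacent to $\Gamma$, let $K_{v\Gamma}$ be the value of $e_\Gamma$ at the unique neighbor of $v$ in $\Gamma$. Set the other entries of $K$ to zero. Divide row $v$ by the degree of $v$, and by the largest number of boundary edges of a cluster adjacent to $v$. All rows and columns of $K$ then have absolute sum at most $1$.

Write $f=\sum_\Gamma\xi_\Gamma e_\Gamma$, where every $\xi_\Gamma\ne0$. The equations on $\partial S$ say that $K\xi=0$. If $\zeta\in\ell^2(\partial S)$ and $K^*\zeta=0$, then $\bar\zeta_vK_{v\Gamma}\xi_\Gamma$ is an absolutely summable flow with zero divergence on the forest formed by clusters and boundary vertices. Such a flow vanishes, so $\zeta=0$.

The polar part $U$ of $K^*$ is therefore an isometry. Let $v$ send mass $|U_{\Gamma v}|^2$ to $\Gamma$, spread evenly over its vertices. This does not depend on the phases of the $e_\Gamma$. Each $v$ sends mass $1$, and each cluster receives at most $1$. Hence $\nu\ge\Pr[o\in\partial S]$.

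If two branches at $o$ are resonant, their solutions combine into a solution on $T$ that is nonzero at a neighbor of $o$. Since $o\notin S$ by (i), we then have $o\in\partial S$. Thus
\begin{equation}\label{eq:lower}
\nu\ge1-e^{-x}(1+x)=\beta-x(1-\beta).
\end{equation}

\emph{Two upper bounds on $\nu$.} No branch at a vertex of $S$ is resonant, so
\begin{equation}\label{eq:upper1}
\nu\le e^{-x}.
\end{equation}

Next, let $u\in S$ be adjacent to $v\in\partial S$. Then $T_{u\setminus v}$ is resonant. The equation at $v$ forces $f$ to be nonzero at a second neighbor of $v$, so $T_{v\setminus u}$ is blocked. Boundary edges therefore have density at most $x\beta$.

A cluster cannot have exactly one boundary edge, since it would be a finite resonant branch. It cannot have none, since (ii) would give $(1-z^2)f_u=0$ at its vertices. Suppose that it has exactly two. It then consists of the interior $u_1,\dots,u_m$ of a path between two boundary vertices, with finite branches attached. By (ii), the equations along the path are $(1+z^2)f_{u_i}=z(f_{u_{i-1}}+f_{u_{i+1}})$. So $f_{u_i}\propto z^i-z^{-i}$, and $m+1\ge2$ must be the multiplicative order of $z^2$.

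In particular at most one value of $m$ occurs. Since $ce^{-\gamma}=\gamma/(e^\gamma-1)\le1$, the density $\nu_2$ of clusters with two boundary edges satisfies
\[
2\nu_2\le c^{m+1}e^{-m\gamma}\beta^2\le c^2e^{-\gamma}\beta^2=\frac{(\gamma/2)^2}{\sinh^2(\gamma/2)}\,\beta^2\le\frac{\beta^2}{1+\gamma^2/12}.
\]
Counting boundary edges gives $3\nu-\nu_2\le x\beta$, and hence
\begin{equation}\label{eq:upper2}
6\nu\le2x\beta+\frac{\beta^2}{1+\gamma^2/12}.
\end{equation}

\emph{Comparing the bounds.} If $x=0$, then~\eqref{eq:upper2} gives $\nu=0$. Suppose that $x>0$. From~\eqref{eq:lower} and~\eqref{eq:upper1} we get $e^x\le2+x$, so $x<1.2$ and $\beta<0.7$. Now combine~\eqref{eq:lower} and~\eqref{eq:upper2}, and substitute $x=\sum_{i\ge1}\beta^i/i$:
\[
\frac{\beta^2}{1+\gamma^2/12}\ge6\beta-6x+4x\beta=\beta^2-\sum_{i\ge4}\frac{2i-6}{i(i-1)}\,\beta^i\ge\beta^2-\frac{\beta^4}{5(1-\beta)} .
\]
The last step uses $(i-5)(i-6)\ge0$. Rearranging gives $5(1-\beta)\le\beta^2+12\beta^2/\gamma^2$.

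On the other hand $c=\gamma/(1-e^{-\gamma})\ge1+\gamma/2$. So~\eqref{eq:gamma} gives $\gamma(1-\beta/2)\ge x+\beta\ge2\beta+\beta^2/2$, and therefore
\[
5(1-\beta)\le\beta^2+12\Big(\frac{2-\beta}{4+\beta}\Big)^2 .
\]
The right side is convex on $[0,0.7]$. It equals $3<5$ at $\beta=0$, and is less than $1.41<1.5$ at $\beta=0.7$. The inequality thus fails on the whole interval, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Consider unit vertex sums $f_n$ on a typical sequence, with $z_n=1/\lambda_n$. Since $|z_n|\le1$, we may assume that $z_n\to z$ and that $f_n$ has a weak limit $F_*$. Let $w$ be the scaling~\eqref{eq:w} for $H(z)$. By~\eqref{eq:H},
\[
\|wH(z)f_n\|=\|w(H(z)-H(z_n))f_n\|\le3|z-z_n|\to0 .
\]
The $f_n$ vanish on tree components, so Lemma~\ref{lem:iso} and Proposition~\ref{prop:flat} give $F_*\perp\cR$. By~\eqref{eq:perp}, $\lim\cor(f_n)\le\rho$.

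The same bound holds for $Lf_n$, where $L$ is any local matrix, provided that $\|Lf_n\|$ stays bounded away from zero. Indeed, if $F$ is simple and screened with a sufficiently large defining ball, then $L^*F$ is bounded, local and screened. So $\inner{Lf_n}{F}\to0$, and every weak limit of $Lf_n/\|Lf_n\|$ is orthogonal to $\cR$.

For the incoming sums take $L=D-I$. A leaf $u$ attached to $v$ has $|f_u|\le|f_v|$, so
\[
n\|f\|^2\le\sum_{v:\,d_v\ge2}(1+d_v)|f_v|^2\le3n\|(D-I)f\|^2 .\qedhere
\]
\end{proof}

\section{Deriving Isolated Eigenvectors from $B$}

We first describe $\cR^\perp$. The next lemma shows that its elements are additive in the distant labels, and involve only directions above the threshold.

\begin{lemma}\label{lem:structure}
Let $F\perp\cR$ with $\E|F|^2\le1$. For $k\ge1$, let $F_k$ be its conditional expectation given the labeled $T_k$. Then
\begin{equation}\label{eq:additive}
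F_k=a+\sum_{j\ge2:\ |\mu_j|>\sqrt c}\ \sum_{u\in L_k}a_{u,j}\,\phi_j(\sigma_u),
\end{equation}
with coefficients that depend only on the unlabeled $T_k$. Let $F_{k,t}$ be obtained by replacing each $\phi_j(\sigma_u)$ with the value of $g_j^{(t)}$ on the edge from the parent of $u$ to $u$. Then
\begin{equation}\label{eq:energy}
\sum_{k\ge1}\ \sup_t\,\E|F_{k,t}-F_k|^2\le C,
\end{equation}
where $C$ depends only on the block model.
\end{lemma}

\begin{proof}
Given $T_k$, subtract from $F_k$ its projection onto the constants and the functions $\phi_j(\sigma_u)$ with $u\in L_k$. The remainder is screened, hence orthogonal to $F$, hence zero. This gives~\eqref{eq:additive} with a sum over all $j\ge2$.

Now condition also on the labels of $T_{k-1}$. By~\eqref{eq:cov}, the conditional variance of this sum, averaged over those labels, is $\sum_{u,j}(1-\theta_j^2)|a_{u,j}|^2$. In particular the coefficients are unique. Put $E_{k,j}=\E\sum_{u\in L_k}|a_{u,j}|^2$. Then $\sum_j(1-\theta_j^2)E_{k,j}\le\E|F_k-F_{k-1}|^2$, and since $F_k$ is a martingale,
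\begin{equation}\label{eq:sumE}
\sum_{k\ge1}\sum_{j\ge2}(1-\theta_j^2)E_{k,j}\le1 .
\end{equation}

The martingale property and uniqueness also give $a_{u,j}=\theta_j\E[\sum_va_{v,j}\mid T_k]$, where $v$ runs over the children of $u$. By Cauchy--Schwarz, $E_{k,j}\le c\theta_j^2E_{k+1,j}$. If $c\theta_j^2\le1$, the sequence $E_{k,j}$ is thus nondecreasing and summable, so it is zero. This proves~\eqref{eq:additive}.

For the remaining $j$, the value of $g_j^{(t)}$ on the edge into $u$ is the variable $W_t$ of the subtree of $u$. Given the labeled $T_k$, these subtrees are independent. By~\eqref{eq:W}, the values have means $\phi_j(\sigma_u)$ and variances bounded uniformly in $t$. Hence $\E|F_{k,t}-F_k|^2\le C\sum_jE_{k,j}$, and~\eqref{eq:energy} follows from~\eqref{eq:sumE}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
A screened function is orthogonal to $\hat s_k$ for all large $k$, so $\hat s\perp\cR$. Apply Lemma~\ref{lem:structure} to $F=\hat s$. By~\eqref{eq:cov}, only our chosen direction appears in~\eqref{eq:additive}, and $a=0$. As $k\to\infty$, we have $F_{k,t}\to\hat s$ in $L^2$, uniformly in $t$. Restricting the coefficients to finitely many shapes of $T_k$ gives a filter, at a further cost that is arbitrarily small uniformly in $t$. Since $\E\hat s^2=\E\hat ss_o=\rho>0$, the claim follows from the convergence of labeled balls and of the moments of their sizes.
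\end{proof}

Weak limits see only the part of an eigenvector that is correlated with local functions. For Theorem~\ref{thm:iso} we must show that nothing else is present. Let $\Pi_r$ be the projection that averages a vector over each class of vertices with isomorphic labeled balls of radius $r$. For an $n\times n$ matrix put $[Z]=n^{-1}\sum_{u,v}|Z_{uv}|$, and let $\|Z\|_F$ be the Frobenius norm. If $Z$ has at most $\eps n^2$ nonzero entries, then $[Z]\le\sqrt\eps\,\|Z\|_F$.

For $0<p<1$, let $G'$ be obtained by keeping the labels and resampling each pair of vertices independently with probability $1-p$. For small $p$, the edges that survive form small components, and symmetry makes everything local. Analyticity then carries this to every $p<1$.

\begin{lemma}\label{lem:smooth}
Let $X(G)$ be a real $n\times n$ matrix that is equivariant under permutations of the vertices, with $\|X\|_F^2\le K$ for a constant $K$. Put $\bar X_p=\E[X(G')\mid G,\sigma]$. Then, for every $0<p<1$,
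\[
\lim_{r\to\infty}\limsup_{n\to\infty}\E\,[(I-\Pi_r)\bar X_p]=0 .
\]
\end{lemma}

\begin{proof}
For a sequence of random matrices put $\mathcal N(Z)=\limsup_r\limsup_n\E[(I-\Pi_r)Z]$. This is a seminorm, bounded by $\limsup_n(\E\|Z\|_F^2)^{1/2}$.

First let $p<1/c$, and put $b_{uv}=(1-p)c_{\sigma_u\sigma_v}/n$. We can generate $G'$ in two stages. Keep each edge of $G$ with probability $p/(1-b_{uv})$, obtaining a graph $G_p$. Then add each pair with probability $b_{uv}$. The matrix $Y=\E[X(G')\mid G_p,\sigma]$ is invariant under the label-preserving automorphisms of $G_p$. Also $\|Y\|_F^2\le K$ and $\bar X_p=\E[Y\mid G,\sigma]$.

Let $\tau_u$ be the isomorphism type of the labeled component of $u$ in $G_p$, rooted at $u$. Since $pc<1$, there is a finite set $\mathcal F$ of types, each of positive limiting frequency, whose total frequency is at least $1-\eps$. Let $r$ bound their sizes.

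For $\tau\in\mathcal F$, the entry $Y_{uv}$ takes a common value $h(\tau,v)$ for all $u$ of type $\tau$ outside the component of $v$. This is because any two such $u$ are related by an automorphism that fixes $v$. Redefine $h=0$ on the unlikely event that some $\tau\in\mathcal F$ has less than half of its limiting frequency. Then $\sum_vh(\tau,v)^2=O(1/n)$ always. Put
\[
\tilde Y_{uv}=\sum_{\tau\in\mathcal F}\mathbf 1_{\tau_u=\tau}\,h(\tau,v).
\]
W.h.p.\ this agrees with $Y$ except in the rows with $\tau_u\notin\mathcal F$, where it is zero, and in $O(n)$ further entries. So $\E[Y-\tilde Y]\le\sqrt{K\eps}+o(1)$.

Condition on $G$ and $\sigma$. The indicator $\mathbf 1_{\tau_u=\tau}$ depends only on the thinning inside $N_r(u)$. The covariance matrix of these $n$ indicators therefore has norm at most $V=\max_u|N_{2r}(u)|$. Consequently
\[
\sum_{u,v}\mathrm{Cov}\big(\mathbf 1_{\tau_u=\tau},h(\tau,v)\big)^2\le V\sum_v\mathrm{Var}\,h(\tau,v)=O(V/n).
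\]
Since $\E V=o(n)$, the matrix $\E[\tilde Y\mid G,\sigma]$ is within $o(1)$, in expected Frobenius norm, of the matrix with entries
\[
\sum_{\tau\in\mathcal F}\Pr[\tau_u=\tau\mid G,\sigma]\ \E[h(\tau,v)\mid G,\sigma].
\]
This matrix is fixed by $\Pi_{r'}$ for every $r'\ge r$. Averaging does not increase $[\,\cdot\,]$, so $\mathcal N(\bar X_p)\le2\sqrt{K\eps}$. Thus $\mathcal N(\bar X_p)=0$ for all $p<1/c$.

Given the labels, the edge indicators are independent. Let $X_i$ be the part of degree $i$ in the orthogonal expansion of $X$ in these indicators. Then $\bar X_p=\sum_ip^iX_i$ and $\sum_i\E\|X_i\|_F^2\le K$. Suppose that $\mathcal N(X_l)=0$ for all $l<i$. For $p<1/c$ we then get $p^i\mathcal N(X_i)\le p^{i+1}\sqrt K$, and letting $p\to0$ gives $\mathcal N(X_i)=0$. By induction this holds for every $i$. For any $p<1$ it follows that $\mathcal N(\bar X_p)\le p^i\sqrt K$ for every $i$, which proves the lemma.
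\end{proof}

\begin{lemma}\label{lem:locality}
Under the hypotheses of Theorem~\ref{thm:iso}, for every $\eps>0$ there is $r$ with the following property. For large $n$, with probability at least $1-\eps$, every real unit eigenvector $f$ with eigenvalue $\lambda\in J'$ satisfies $\|f-\Pi_rf\|_1\le\eps$.
\end{lemma}

\begin{proof}
It suffices to prove this with $O(\eps)$ in place of $\eps$. Let $\eta>0$ be less than the distance from $J'$ to the complement of $J$. Call a graph \emph{good} if $M$ has at most $K$ eigenvalues in $J$, where $K$ is chosen so that $G$ is good with probability at least $1-\eps^2$. Let $X$ be the spectral projection of $M$ on $J$ for good graphs, and zero otherwise. We will show that $\bar X_p$ nearly fixes $f$ when $p$ is close to $1$, once $f$ has been cut off near vertices of high degree.

Divide the vertices into layers. Layer $i$ consists of the vertices whose distance from the set of degrees above $\Delta$ lies in $[iR,(i+1)R)$. The matrix $M$ joins only equal or adjacent layers. Let $\psi$ vanish on layers $0,1,2$, increase by $1/m$ per layer for $m$ layers, and equal $1$ elsewhere. By tameness, the commutator of $M$ with $\psi$ has norm at most $2C\Delta/m$.

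Take $m=\lceil2C\Delta/\eps\rceil$ and $h=\psi f$, so that $\|(M-\lambda)h\|\le\eps$. The limiting fraction of vertices with $\psi<1$ is at most
\[
\sum_{i\le(m+2)R}c^i\,\Pr[\mathrm{Poisson}(c)\ge\Delta].
\]
This tends to zero as $\Delta\to\infty$, since Poisson tails decay faster than exponentially. Fix $\Delta$ so that w.h.p.\ the fraction is at most $\eps^2$. Then $\|f-h\|_1\le\eps$.

Let $h'$ be the restriction of $h$ to the vertices whose ball of radius $R$ is the same in $G$ and $G'$. On the support of $h$ these balls have bounded size. So $\E[\|h-h'\|^2\mid G,\sigma]\le C_\Delta(1-p)$ for a constant $C_\Delta$. Since $M$ is symmetric, each column is determined by the ball at its index, and hence $M(G')h'=M(G)h'$. If $G'$ is good, it follows that
\[
\|h-X(G')h\|\le\|h-h'\|+\eta^{-1}\big(\eps+(C\Delta+|\lambda|)\,\|h-h'\|\big).
\]
The graph $G'$ has the same law as $G$. So, with probability at least $1-\eps$, the conditional probability that $G'$ is not good is at most $\eps$. Averaging over $G'$ and taking $p$ close to $1$, we get $\|h-\bar X_ph\|=O(\eps)$ for all $f$ simultaneously.

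Finally put $\xi=(I-\Pi_r)\,\mathrm{sign}(f-\Pi_rf)$, so that $\|\xi\|\le1$ and $|\xi_v|\le2$. Since $0\le\bar X_p\le I$,
\[
\|f-\Pi_rf\|_1=\inner f\xi\le2\|f-h\|_1+\|h-\bar X_ph\|+\inner\xi{\bar X_p\xi}^{1/2}.
\]
The last term is at most $(2[(I-\Pi_r)\bar X_p])^{1/2}$. By Lemma~\ref{lem:smooth} and Markov's inequality, for large $r$ it is at most $\eps$ with probability at least $1-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $r_0\geq1$ be given by Lemma~\ref{lem:locality}, and let $K$ be as in its proof. Consider a typical sequence of good graphs, and unit eigenvectors $f_n$ with eigenvalues in $J'$ and $\|f_n-\Pi_{r_0}f_n\|_1\le\eps$. It suffices to prove~\eqref{eq:filter}, with error $O(\eps)$, along a subsequence and for an $r$ that depends neither on the sequence nor on $t$. We may assume that the eigenvalues converge to some $\lambda\in J'$, and that $f_n$ has a weak limit $F$.

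We first check that $\kappa=\kappa(M-\lambda)$ is zero. Suppose not, and let $H=w(M-\lambda)$ be the rescaled matrix. In the notation of Lemma~\ref{lem:iso}, $\lim_nn^{-1}\tr Q_i\ge\kappa$ for every $i$. So, for any $\eta'>0$, at least $(\kappa-o(1))n$ singular values of $H$ are at most $\eta'$. Choose $w_0>0$ so that at most $\kappa n/2$ rows have $w_u<w_0$. Within the span of the corresponding singular vectors, take the vectors annihilated by these rows. They form a space of dimension at least $\kappa n/3$, on which $M-\lambda$ has norm at most $\eta'/w_0$. For small $\eta'$ this contradicts the goodness of the graphs.

Lemma~\ref{lem:iso} now gives $F\perp\cR$. By~\eqref{eq:energy}, there is $k$ between $r_0$ and $r_0+C/\eps^2$ such that $\E|F_{k,t}-F_k|^2\le\eps^2$ for all $t$. Since $\Pi_k\Pi_{r_0}=\Pi_{r_0}$, we have $\|f_n-\Pi_kf_n\|_1\le2\eps$.

Fix a finite set of shapes of $T_k$ with total probability at least $1-\eps^2$. By the definition of a weak limit, $\Pi_kf_n$ converges to $F_k$ on each labeled class with one of these shapes. By Cauchy--Schwarz, all other vertices contribute at most $\eps+o(1)$ to $\|\Pi_kf_n\|_1$. Hence $f_n$ is within $4\eps+o(1)$, in $\|\cdot\|_1$, of $F_{k,t}$ restricted to these shapes.

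This restriction has the form required in~\eqref{eq:filter}. By~\eqref{eq:sumE}, its coefficients are bounded in terms of the smallest probability of a retained shape. Since $k$ lies in a fixed finite range, the size of the filters is bounded as required.
\end{proof}

\section{Belief Propagation and General Degree Distributions}

The simulations of Ref.~\cite{source} show BP doing slightly better than $B$. By Theorem~\ref{thm:local} and the next result, such a gap cannot be closed, in terms of correlation, by a better local matrix.

Take two symmetric groups, so that $s_v=\pm1$, and let $m=\lim_k\E[s_o\mid T,(s_u)_{u\in L_k}]$. This is the magnetization computed by suitably initialized BP~\cite{MNS2,YP,HHMRS}. Its squared correlation with $s$ is $\E m^2$.

\begin{proposition}
For two symmetric groups with $c\theta^2>1$, we have $\rho<\E m^2$.
\end{proposition}

\begin{proof}
We have $\E(m-\hat s)^2=\E m^2-\rho$, so suppose that $m=\hat s$ almost surely. Condition on a tree whose root has exactly two children, with $y^{(1)},y^{(2)}>0$. The BP recursion and the limit of~\eqref{eq:lin} give
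\[
\theta(m_1+m_2)=(a_1m_1+a_2m_2)(1+\theta^2m_1m_2),
\]
with nonzero constants $a_1$ and $a_2$.

The law of $(m_1,m_2)$ has the positive density $1+\theta^2m_1m_2$ with respect to the product of its marginals, which are symmetric. We may therefore take the part of the identity that is odd in $m_1$, obtaining $m_1(a_1+\theta^2a_2m_2^2-\theta)=0$. So $m_2^2$ is determined by the tree, which means that $m^2=y$ almost surely.

But on the same event
\[
\artanh m=\pm\artanh\big(\theta\sqrt{y^{(1)}}\big)\pm\artanh\big(\theta\sqrt{y^{(2)}}\big),
\]
and all four choices of sign have positive probability. So $m^2$ takes two different values, a contradiction.
\end{proof}

Ref.~\cite{source} also considers random graphs with a prescribed degree distribution, whose local limit is a Galton--Watson tree with finite branching ratio $\tilde c=\langle k^2\rangle/\langle k\rangle-1$. The proof of Theorem~\ref{thm:local}(a) used only the convergence of labeled balls, and the fact that, given the tree, the labels follow the chain $P$. It therefore applies to every such ensemble, with~\eqref{eq:rec} run on the corresponding tree. Taking expectations in that recursion gives $\rho=0$ whenever $\tilde c\,\theta^2\le1$. This is the threshold predicted in Ref.~\cite{source}.

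\section{Conclusion}

The known form of spectral redemption says that $B$ has an informative eigenvector when $|\mu|>\sqrt c$. We have shown that this condition is also necessary, for any number of groups and across the whole nonzero spectrum. Away from flat bands, no local matrix improves on the threshold or exceeds the correlation $\rho$, which filtered non-backtracking vectors attain. The isolated eigenvectors of tame symmetric local matrices are themselves such filters.

These results have definite limits. For eigenvalues in the bulk we control linear correlation, and not the overlap obtained by rounding to signs. Theorem~\ref{thm:iso} does allow nonlinear post-processing, but it says nothing about entries much smaller than the root-mean-square entry. We have treated matrices of fixed radius and groups of equal mean degree. Finally, above the threshold we have bounded the correlation of every eigenvector of $B$ without determining which ones are informative. The observation in Ref.~\cite{source} that only real eigenvalues matter is not settled here.

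\begin{thebibliography}{99}
\bibitem{source} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang, Spectral redemption in clustering sparse networks, Proc. Natl. Acad. Sci. USA \textbf{110}, 20935 (2013).
\bibitem{decelle} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a, Phys. Rev. E \textbf{84}, 066106 (2011).
\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e, Ann. Probab. \textbf{46}, 1 (2018); arXiv:1501.06087.
\bibitem{SM} L. Stephan and L. Massouli\'e, Non-backtracking spectra of weighted inhomogeneous random graphs, arXiv:2004.07408.
\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a, Spectral clustering of graphs with the Bethe Hessian, NIPS (2014).
\bibitem{DM1} D. Dong and T. McKenzie, The Bethe-Hessian down to the percolation threshold, arXiv:2608.16672.
\bibitem{DM2} D. Dong and T. McKenzie, Bethe Hessian recovery through the Kesten--Stigum regime, arXiv:2610.41802.
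\bibitem{mckenzie} T. McKenzie, An Alon--Boppana bound for the non-backtracking operator, arXiv:2609.17529.
\bibitem{HHMRS} S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, Optimal robust community detection, arXiv:2611.25157.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields \textbf{162}, 431 (2015).
\bibitem{MSS} E. Mossel, A. Sly and Y. Sohn, Exact phase transitions for stochastic block models and reconstruction on trees, STOC (2023).
\bibitem{three} OpenAI, The exact reconstruction threshold for the three-state symmetric channel, preprint (2026), github.com/openai/math.
\bibitem{AS} E. Abbe and C. Sandon, Detection in the stochastic block model with multiple clusters, arXiv:1512.09080.
\bibitem{BMNN} J. Banks, C. Moore, J. Neeman and P. Netrapalli, Information-theoretic thresholds for community detection in sparse networks, COLT (2016).
\bibitem{HS} S. B. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples, FOCS (2017).
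\bibitem{SW} Y. Sohn and A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, STOC (2025).
\bibitem{BMR} J. Banks, S. Mohanty and P. Raghavendra, Local statistics, semidefinite programming, and community detection, SODA (2021).
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Ann. Appl. Probab. \textbf{10}, 410 (2000).
\bibitem{JMR} A. Javanmard, A. Montanari and F. Ricci-Tersenghi, Proc. Natl. Acad. Sci. USA \textbf{113}, E2218 (2016).
\bibitem{BV} \'A. Backhausz and B. Vir\'ag, Spectral measures of factor of i.i.d.\ processes on vertex-transitive graphs, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{53}, 2260 (2017).
\bibitem{salez} J. Salez, Spectral atoms of unimodular random trees, J. Eur. Math. Soc. \textbf{22}, 345 (2020).
\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez, The rank of diluted random graphs, Ann. Probab. \textbf{39}, 1097 (2011).
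\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm, Publ. Math. IH\'ES \textbf{90}, 5 (1999).
\bibitem{hofstad} R. van der Hofstad, \emph{Random Graphs and Complex Networks}, Vol.~2 (Cambridge University Press, 2024).
\bibitem{AL} D. Aldous and R. Lyons, Processes on unimodular random networks, Electron. J. Probab. \textbf{12}, 1454 (2007).
\bibitem{MNS2} E. Mossel, J. Neeman and A. Sly, Ann. Appl. Probab. \textbf{26}, 2211 (2016).
\bibitem{YP} Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, IEEE Trans. Inf. Theory \textbf{70} (2024).
\end{thebibliography}

\end{document}
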